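# REGULAR MEANS OF SHIFTED HISTOGRAMS: THE AVERAGE IS ASYMPTOTICALLY INADMISSIBLE ONLY IN ONE DIMENSION

Claude

*Autonomous unpublished manuscript*

We ask whether shifted histograms should be combined by their average or by some other mean. The competitors are the regular means: scale-equivariant means with a second-order expansion in the ordered values and symmetric first-order weights. We find their asymptotic integrated mean squared error for cubical bins of optimal order, finely spaced shifts, and smooth densities with no flat pieces. In one dimension a single regular mean is best for all such densities. It discards the highest and lowest quarters of the histograms and takes the power mean of order $-2/3$ of the rest. Among untrimmed power means the best order is always $1/3$. In two or more dimensions no regular mean dominates the average.

*AMS subject classifications.* 62G07, 62G20, 62C15.

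*Key words and phrases.* Averaged shifted histogram, power mean, trimmed mean, admissibility, frequency polygon, integrated mean squared error.

## 1. Introduction.

The averaged shifted histogram (ASH) of Scott (1985) starts from several histograms that differ only in their origin. At each point they give several values for the density, and the ASH reports the average. In what follows we compute the integrated mean squared error (IMSE) of other means of these values, find the best regular mean in one dimension, and show that the situation changes in several dimensions.

1.1 *Motivation for other means.* Scott closes by raising the possibility of resistant versions of the ASH. The median and trimmed means are obvious candidates, and the geometric mean is another way to pool the values. One might expect the best choice to depend on the unknown density. For the regular means and smooth densities defined in Section 2, we obtain the following asymptotic answers.

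- In one dimension the best mean does not depend on the density, provided that the density has no flat pieces (Theorem 2). It is strictly better than the average, and the gain is not bounded over densities.
- For the univariate frequency polygon with a fixed number $m\ge2$ of shifts, the best power mean has order $(m^2-4)/(3m^2-3)$ (Theorem 3). Thus two histograms should be combined by their geometric mean.
- In dimension $d\ge2$, with cubical bins, every regular mean is either equivalent to the average or worse for some density (Theorem 4).

The dependence on dimension is the reverse of that in Stein's phenomenon. Large gains remain possible in several dimensions for restricted families of densities (Proposition 1).

1.2 *Background.* Later histogram ensembles, such as those of Bourel, Fraiman and Ghattas (2014) and Hang (2019), randomize the bins but keep the average. Razafindralambo et al. (2026) study power means of densities from the viewpoint of likelihood. Medians of linear filters are used in signal processing (Heinonen and Neuvo, 1987). We know of no earlier IMSE theory for nonlinear means of shifted histograms.

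The closest work is that of Hall and Tao (2002). The local log-linear estimator of Loader (1996) and Hjort and Jones (1996) has bias proportional to $f''-f'^2/f$. Hall and Tao showed that its integrated squared bias exceeds that of the kernel estimator. The identity behind their comparison is $\int f''f'^2/f=\frac13\int f'^4/f^2$. We use the same identity, which at once gives the best $c$ in a bias of the form $f''+cf'^2/f$. Our contributions are the expansion for a general mean, the resulting optimum, and the multivariate admissibility theorem.

All our comparisons are at the usual rate $n^{-4/(d+4)}$. Under more smoothness, estimators of other kinds converge faster; see Terrell and Scott (1980).

## 2. Means of shifted histograms.

2.1 *Construction and relationship with kernel methods.* Take a random sample of size $n$ from a density $f$ on $\mathbb R^d$. Form the $m^d$ histograms with cubical bins of side $h$ and origins in $(h/m)\{0,\dots,m-1\}^d$. At a point $x$, describe their $m^d$ heights by their quantile function $Q$ on $(0,1)$. Our estimator is
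$$\hat f_\Phi(x)=\Phi(Q),$$
where $\Phi$ is a fixed measurable functional of bounded nonnegative quantile functions. Write $\|\cdot\|$ for the supremum norm. We call $\Phi$ a *regular mean* if it satisfies two conditions.

(M1): $\inf Q\le\Phi(Q)\le\sup Q$, and $\Phi(cQ)=c\Phi(Q)$ for $c>0$.

(M2): As $\|Q\|\to0$,
$$\Phi(1+Q)=1+\int Q\,dW+B(Q)+o(\|Q\|^2).$$
Here $W$ is a probability measure on $(0,1)$, symmetric about $1/2$. The functional $B$ is continuous in the supremum norm, and $B(cQ)=c^2B(Q)$ for $c\ge0$.

Symmetry of $W$ prevents a bias of order $h$. The main examples are
$$\Phi_{W,p}(Q)=\Big(\int Q^p\,dW\Big)^{1/p},\qquad B(Q)=\frac{p-1}{2}\operatorname{Var}_W(Q),\tag{2.1}$$
for real $p$, with the usual conventions for $p\le0$. For $p=1$ these include the average, the median and the trimmed means. When $W$ is uniform on $(0,1)$ we say simply that $W$ is *uniform*, and we call (2.1) the *power mean* of order $p$.

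A regular mean does not know which bin produced which height. Where $f$ has a slope, however, the ranks of the heights reveal the positions of the bins along that slope. This leads to an equivalent kernel that depends on the direction of the gradient.

Let $U$ be uniform on $I=[-\frac12,\frac12]^d$, and let $Q_Y$ denote the quantile function of a random variable $Y$. For $\xi\ne0$, define a probability measure $\nu_\xi$ as follows. Draw $s$ from $W$, and then draw a point uniformly from the slice
$$\{u\in I:\ \xi\cdot u=Q_{\xi\cdot U}(s)\}.$$
The measure $\nu_\xi$ is symmetric about the origin and depends only on the line spanned by $\xi$. It is weakly continuous in $\xi$, because each slicing hyperplane meets the interior of $I$. Put
$$K_\xi=\nu_\xi*1_I,\qquad \Sigma_\xi=\int yy^TK_\xi(y)\,dy,\qquad \psi(\xi)=B(Q_{\xi\cdot U}).$$

Write $R(\phi)=\int\phi^2$. Then $R(K_\xi)$ and $\Sigma_\xi$ are bounded and continuous in $\xi\neq0$. The function $\psi$ is continuous and homogeneous of degree two. It is unchanged by permutations and sign changes of the coordinates.

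If $W$ is uniform, $K_\xi$ is the product triangle kernel for every $\xi$, and we use this kernel for $\xi=0$ as well. The power mean has $\psi(\xi)=(p-1)|\xi|^2/24$.

2.2 *Regularity conditions.* We use two conditions on the density.

(D1): $f$ belongs to the Sobolev space $H^2(\mathbb R^d)$ and is twice continuously differentiable off a closed null set.

(D2): $\nabla f\ne0$ almost everywhere on $\{f>0\}$.

Integrands with $f$ in a denominator are set to zero on $\{f=0\}$. Under (D1), the first and second derivatives of $f$ vanish almost everywhere on that set. Lemma 1 in the Appendix shows that (D1) also implies
$$J=\int\frac{|\nabla f|^4}{f^2}<\infty .$$
Throughout, $h=bn^{-1/(d+4)}$ for a constant $b>0$. Except in Section 5, we let $mh\to\infty$. This makes the binning term of order $h^2/m^2$ in Scott's formula negligible.

## 3. Integrated mean squared error of a regular mean.

We find the limiting error at a typical point and then justify integrating it.

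THEOREM 1. *Let $\Phi$ be a regular mean. Assume* (D1), *and assume either* (D2) *or that $W$ is uniform. If $h=bn^{-1/(d+4)}$ and $mh\to\infty$, then*
$$\mathrm{IMSE}=\frac{V}{nh^d}+\beta h^4+o(h^4),$$
*where*
$$V=\int f\,R(K_{\nabla f}),\qquad \beta=\int\Big\{\tfrac12\operatorname{tr}(\Sigma_{\nabla f}\nabla^2f)+\frac{\psi(\nabla f)}{f}\Big\}^2 .\tag{3.1}$$

The average has $V_0=(2/3)^d$ and $\beta_0=R(\Delta f)/144$. With the best $b$, the sample size needed for a given small IMSE is proportional to $V\beta^{d/4}$. We therefore define the efficiency relative to the ASH by
$$e(\Phi,f)=\frac{V_0\,\beta_0^{d/4}}{V\beta^{d/4}}.$$

3.1 *Pointwise bias and variance.* Fix $x$. For $u\in I$, let $a(u)$ be the number of observations in the cube $x+h(u+I)$, divided by $nh^d$. Put
$$\bar a=Ea,\qquad Z_n=(nh^d)^{1/2}(a-\bar a),\qquad S_n=\|Z_n\|.$$
Thus $a=\bar a+b^{-(d+4)/2}h^2Z_n$.

The $m^d$ heights at $x$ are the values of $a$ on a grid with one point in each subcube of $I$ of side $1/m$. Let $[u]$ be the grid point in the subcube containing $u$. The heights then have the distribution of $a([U])$.

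Suppose that $f$ is $C^2$ near $x$ and that $f(x)>0$. Put $\xi=\nabla f(x)$. The process $Z_n$ converges weakly, in the supremum norm, to a continuous centered Gaussian process $Z$ with covariance
$$f(x)\operatorname{vol}\{(u+I)\cap(u'+I)\}.$$
This is the central limit theorem for classes changing with $n$ (van der Vaart and Wellner, 1996, Theorem 2.11.22). Its conditions hold because cubes form a VC class, the envelope $h^{-d/2}1_{x+2hI}$ has bounded second moment and is $o(\sqrt n)$, and the increments have variance $O(|u-u'|)$.

Taylor's theorem and $mh\to\infty$ now give
$$a([u])=f(x)+h\,\xi\cdot u+h^2g_n(u),\tag{3.2}$$
where $g_n$ converges weakly, in the supremum norm, to
$$g(u)=\tfrac12u^T\nabla^2f(x)u+\tfrac1{24}\Delta f(x)+b^{-(d+4)/2}Z(u).$$

Write $\Phi=L+D$, where $L(Q)=\int Q\,dW$. Symmetry gives $L(Q_{\xi\cdot U})=0$. If $\xi\neq0$, Lemma 2 and the extended continuous mapping theorem show that
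$$h^{-2}\{L(Q)-f(x)\}\ \Rightarrow\ \int g\,d\nu_\xi .$$
If $W$ is uniform, this follows directly from (3.2), even for $\xi=0$.

Quantile functions are 1-Lipschitz under uniform perturbations. Hence $Q=f(x)+hQ_{\xi\cdot U}+O_P(h^2)$ uniformly, and (M1) and (M2) give
$$h^{-2}D(Q)\to\psi(\xi)/f(x)\quad\text{in probability}.$$
It follows that $h^{-2}\{\hat f_\Phi(x)-f(x)\}$ is asymptotically normal. Its limiting mean is the expression in braces in (3.1), and its limiting variance is $b^{-(d+4)}f(x)R(K_\xi)$.

3.2 *Integration.* For a bounded nonnegative function $a$, put
$$G(a)=\frac{(\sup a-\inf a)^2}{\sup a},\qquad G(0)=0.$$
This quantity increases with $\sup a$, decreases with $\inf a$, and is 3-Lipschitz in the supremum norm. We claim that
$$|D(Q)|\le C\,G(Q).\tag{3.3}$$
To see this, rescale so that $\sup Q=1$. If $1-\inf Q$ is small, (3.3) follows from (M2). Otherwise it follows from $|D(Q)|\le1-\inf Q$.

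Let $\mathcal M$ be the Hardy–Littlewood maximal operator, which is bounded on $L^2$. By the Cauchy–Schwarz inequality,
$$|\nabla_u\bar a|^2\le Ch^2\,\bar a(u)\,\mathcal M(|\nabla f|^2/f)(x).$$
This bounds $G(\bar a)$, and (3.3) yields
$$h^{-2}|D(Q)|\le C\,\mathcal M(|\nabla f|^2/f)(x)+CS_n.\tag{3.4}$$

The integral form of Taylor's remainder gives, for almost every $x$,
$$|\bar a(u)-f(x)-h\nabla f(x)\cdot u|\le Ch^2\,\mathcal M(|\nabla^2f|)(x).$$
Replacing $u$ by $[u]$ changes the linear term by at most $Ch|\nabla f(x)|/m$. Since $L$ is 1-Lipschitz, we conclude that for large $n$
$$h^{-2}|\hat f_\Phi(x)-f(x)|\le H(x)+CS_n,\tag{3.5}$$
where $H\in L^2$ does not depend on $n$.

Let $\bar f_h(x)$ be the average of $f$ over $x+2hI$. Lemma 3 gives
$$ES_n^2\le C\bar f_h,\qquad ES_n^4\le C\{\bar f_h^2+\bar f_h/(nh^d)\}.$$
The fourth-moment bound turns the weak convergence of Section 3.1 into convergence of the normalized mean squared error, at almost every $x$ with $f(x)>0$.

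At almost every $x$ with $f(x)=0$, we have $\|\bar a\|=o(h^2)$ and $\bar f_h(x)\to0$. Since $0\le\hat f_\Phi(x)\le\|a\|$, the normalized mean squared error tends to zero there.

Finally, (3.5) bounds the normalized mean squared error by $C(H^2+\bar f_h)$, which converges in $L^1$. The generalized dominated convergence theorem completes the proof of Theorem 1.

## 4. The best mean in one dimension.

When $d=1$, the measure $\nu_\xi$ is $W$ translated to $(-\frac12,\frac12)$. Call the resulting kernel $K_W$. Its variance is $\sigma^2=\sigma_W^2+1/12$, where $\sigma_W^2$ is the variance of $W$. The median gives the rectangular kernel, and a trimmed mean gives a trapezoid.

Let $\Phi^*$ be the mean (2.1) with $W$ uniform on $(\frac14,\frac34)$ and $p=-2/3$.

THEOREM 2. *Let $d=1$, let $f$ satisfy* (D1), *and put*
$$\rho(f)=\Big(1-\frac{J}{9R(f'')}\Big)^{-1/4}.$$
*Then $1<\rho(f)<\infty$, and the following statements hold.*

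(i) *Every regular mean with uniform $W$ has $e(\Phi,f)\le\rho(f)$. The power mean of order $1/3$ attains this bound. The power mean of order $p$ has $e>1$ if and only if $-1/3<p<1$.*

(ii) *If* (D2) *also holds, every regular mean has*
$$e(\Phi,f)\le e(\Phi^*,f)=(128/125)^{1/2}\rho(f).$$
*Equality holds if and only if $\Phi$ has the same $W$ and $\psi$ as $\Phi^*$.*

4.1 *Choice of the second-order term.* In one dimension $\psi(\xi)=\psi(1)\xi^2$. Put $c=2\psi(1)/\sigma^2$. Lemma 1 gives $\int f''f'^2/f=J/3$, so
$$\beta=\frac{\sigma^4}{4}R\Big(f''+c\frac{f'^2}{f}\Big)=\frac{\sigma^4}{4}\Big\{R(f'')-\frac J9+\Big(c+\frac13\Big)^2J\Big\}.\tag{4.1}$$
Since $J>0$, the unique best value is $c=-1/3$, whatever $f$ and $W$ may be.

The minimum is positive. Otherwise $f''=f'^2/(3f)$, so $f^{2/3}$ would be linear on each component of $\{f>0\}$. That is impossible for a continuous density.

For the means (2.1) we have $c=(p-1)\sigma_W^2/\sigma^2$. This equals $(p-1)/2$ for a power mean, which proves (i). For the weights of $\Phi^*$ it equals $(p-1)/5$, so $p=-2/3$ gives $c=-1/3$.

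4.2 *Choice of weights.* By (4.1), it remains to minimize $R(K_W)^2\sigma^2$. For $|u|\le\frac12$, put $F(u)=W((0,u+\frac12])-\frac12$, so that $|F|\le\frac12$. The identity $R(K_W)=1-\iint|s-s'|\,dW\,dW$ and an integration by parts give
$$R(K_W)=\tfrac12+2\int F^2,\qquad \sigma_W^2=\tfrac14-2\int uF(u)\,du.$$
Put $\alpha^2=12\sigma_W^2$ with $\alpha\ge0$, so that $\sigma^2=(1+\alpha^2)/12$.

Suppose first that $\alpha\le1$. Then
$$R(K_W)\ge1-\alpha/3,\tag{4.2}$$
with equality only when $W$ is uniform on the central interval of length $\alpha$. This is the classical bound for the mean difference (Plackett, 1947), and we include the short proof.

The case $\alpha=0$ is immediate. Otherwise let $F_\alpha$ be $u/\alpha$ clipped to $[-\frac12,\frac12]$. It corresponds to the stated uniform law, so $\int u(F-F_\alpha)=0$. Therefore
$$\int F^2-\int F_\alpha^2=\int(F-F_\alpha)^2+2\int(F_\alpha-u/\alpha)(F-F_\alpha).$$
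The last integrand is nonnegative because $|F|\le\frac12$. This proves (4.2).

The derivative of $(1-\alpha/3)^2(1+\alpha^2)/12$ on $[0,1]$ has the sign of $(2\alpha-1)(1-\alpha)$. Its unique minimum is $125/1728$, at $\alpha=1/2$.

Suppose next that $\alpha>1$. Put $\lambda=12\int uF=(3-\alpha^2)/2$, which lies in $[0,1)$. The Cauchy–Schwarz inequality gives
$$R(K_W)\ge\frac{3+\lambda^2}{6},\qquad \sigma^2=\frac{2-\lambda}{6}.\tag{4.3}$$
The derivative of $(3+\lambda^2)^2(2-\lambda)/216$ has the sign of $(5\lambda-3)(1-\lambda)$. Its minimum, at $\lambda=3/5$, exceeds $15.8/216$. This is larger than $125/1728=15.625/216$.

Thus the unique best $W$ is uniform on $(\frac14,\frac34)$. The average has $R(K_W)^2\sigma^2=128/1728$, and Theorem 2 follows.

## 5. Frequency polygons with few shifts.

Scott's frequency polygon of the ASH needs only a small number of shifts. Let $d=1$ and fix $m\ge2$. Compute the power mean of order $p$ at the midpoints of the narrow bins of width $h/m$, and let $\hat g_p$ interpolate these values linearly. Then $\hat g_1$ is Scott's estimator.

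THEOREM 3. *Assume* (D1), *and let $h=bn^{-1/5}$ with $m\ge2$ fixed. Put*
$$p_m=\frac{m^2-4}{3(m^2-1)}.$$
*Then*
$$\mathrm{IMSE}(\hat g_p)-\mathrm{IMSE}(\hat g_1)=\frac{h^4J}{576}\Big(1-\frac1{m^2}\Big)^2\{(p-p_m)^2-(1-p_m)^2\}+o(h^4).$$

PROOF. At a midpoint, the $m$ bin centers have offsets $h\{i-(m+1)/2\}/m$ for $i=1,\dots,m$. These have variance $h^2v$, where $v=(1-m^{-2})/12$. Put $\gamma=(p-1)v$.

Fix $x$ and take either adjacent midpoint. By (2.1) and the argument of Section 3.1, the power mean there minus the average is
$$h^2\gamma f'(x)^2/(2f(x))+o_P(h^2)$$
for almost every $x$. The bounds in Section 3.2 remain valid with $x+2hI$ enlarged to $x+4hI$. Hence
$$h^{-2}(\hat g_p-\hat g_1)\to\gamma f'^2/(2f)\quad\text{in }L^2(P\times dx).\tag{5.1}$$

Let $\tau\in[0,1]$ be the relative position of $x$ between the two midpoints. Taylor's theorem gives
$$h^{-2}(E\hat g_1-f)=\tfrac12\{v+\tfrac1{12}+\tau(1-\tau)/m^2\}f''+o(1).$$
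The remainder tends to zero in $L^2$, by the same domination. The periodic factor $\tau(1-\tau)$ has mean $1/6$. Thus the normalized bias converges weakly in $L^2$ to $\kappa f''/2$, where $\kappa=(2m^2+1)/(12m^2)$.

The integrated variance of $\hat g_1$ is $O(1/(nh))=O(h^4)$. Expanding the square and using (5.1) and Lemma 1, we find that the difference of IMSEs is
$$\tfrac14h^4J(\gamma^2+2\kappa\gamma/3)+o(h^4).$$
Since $\gamma+\kappa/3=v(p-p_m)$, the theorem follows. ∎

The best orders for $m=2,3,4,5$ are $0$, $5/24$, $4/15$ and $7/24$. They increase to $1/3$.

## 6. Multivariate results.

Neither trimming nor a change of power gives a uniform improvement once $d\ge2$.

THEOREM 4. *Let $d\ge2$ and let $\Phi$ be a regular mean. If $W$ is uniform and $\psi\equiv0$, then $e(\Phi,f)=1$ for all $f$ satisfying* (D1). *Otherwise $e(\Phi,f)<1$ for some positive, infinitely differentiable density $f$ covered by Theorem 1.*

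The first assertion is immediate from (3.1). We treat the two ways in which its hypothesis can fail.

6.1 *Nonuniform weights.* Let $e_1,\dots,e_d$ be the coordinate vectors, and retain the notation of Section 4. The kernel $K_{e_1}$ is the product of $K_W$ and $d-1$ triangle kernels. Consequently,
$$R(K_{e_1})/V_0=\tfrac32R(K_W),\qquad \Sigma_{e_1}=\operatorname{diag}(\sigma^2,\tfrac16,\dots,\tfrac16).$$

Let $f_0$ be the centered Gaussian density with covariance $\operatorname{diag}(t^2,1,\dots,1)$. As $t\to0$, its gradient direction approaches $\pm e_1$ in $f_0$-probability. We may therefore fix $t$ so that $V(f_0)$ is as close as desired to $R(K_{e_1})$.

Choose a nonzero smooth function $\chi$ supported in a small ball about a nonzero point of the first axis. On this ball the gradient of $f_0$ is nearly parallel to $e_1$. For $j=1$ or $2$, let $f_\omega$ be the density proportional to
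$$f_0+\omega^{-3/2}\chi(x)\cos(\omega x_j).$$
For large $\omega$ it is positive and satisfies (D1) and (D2). Its gradient converges uniformly to that of $f_0$, so $V(f_\omega)\to V(f_0)$. Its Hessian is
$$-\omega^{1/2}\chi\cos(\omega x_j)\,e_je_j^T+O(1)\quad\text{in }L^2,$$
while $\psi(\nabla f_\omega)/f_\omega$ stays bounded in $L^2$. Hence
$$\frac{\beta(f_\omega)}{\beta_0(f_\omega)}\to\frac{\int\chi^2\{6(\Sigma_{\nabla f_0})_{jj}\}^2}{\int\chi^2}.$$

By shrinking the ball and choosing $j$, we can make $1/e(\Phi,f_\omega)$ arbitrarily close to
$$\tfrac32R(K_W)\max(1,6\sigma^2)^{d/2}.\tag{6.1}$$
If $\alpha\le1$, then (4.2) shows that (6.1) exceeds one unless $W$ is uniform on $(0,1)$. If $\alpha>1$, then (4.3) and $d\ge2$ show that (6.1) is at least $(3+\lambda^2)(2-\lambda)/4$. This function is strictly decreasing and equals one at $\lambda=1$, so (6.1) again exceeds one.

6.2 *Uniform weights.* Now $V=V_0$, and
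$$\beta-\beta_0=\frac16\int\frac{\Delta f\,\psi(\nabla f)}{f}+\int\frac{\psi(\nabla f)^2}{f^2}.\tag{6.2}$$
Suppose that $\psi\not\equiv0$. For a smooth function $g$ with period $2\pi$ in each variable, put
$$N(\xi,g)=\langle\Delta g\;\psi(\xi+\nabla g)\rangle,$$
where the brackets denote the mean over a period. We claim that $N$ does not vanish identically.

If it did, the same would be true with $\psi$ replaced by any mollification $\tilde\psi$. For $i\neq j$, take
$$g=\cos x_i+\cos x_j+\cos x_i\cos x_j.$$
Writing subscripts for partial derivatives, direct calculation gives
$$\langle\Delta g\rangle=\langle\Delta g\,g_i\rangle=\langle\Delta g\,g_j\rangle=\langle\Delta g\,g_ig_j\rangle=0,\qquad \langle\Delta g\,g_i^2\rangle=\langle\Delta g\,g_j^2\rangle=-\tfrac12.$$
The coefficient of $\varepsilon^3$ in $\langle\varepsilon\Delta g\;\tilde\psi(\xi+\varepsilon\nabla g)\rangle$ is therefore $-(\tilde\psi_{ii}+\tilde\psi_{jj})(\xi)/4$, and it must vanish.

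Summing over pairs shows that $\tilde\psi$ is harmonic, and hence so is $\psi$. A harmonic function that is homogeneous of degree two is a quadratic form. Invariance under the symmetries of the cube makes it a multiple of $|\xi|^2$, and harmonicity makes that multiple zero. This contradiction proves the claim.

Replacing $g(x)$ by $-g(-x)$ changes the sign of $N$. Thus we may choose $\xi$ and $g$ with $N(\xi,g)>0$. Take a Gaussian density $f_0$ and a point $x_0$ with $\nabla f_0(x_0)=\xi$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in a small ball about $x_0$ and equal to one on all but a small fraction of it. By continuity, we can arrange that
$$A=\int\frac{N(\nabla f_0(x),\chi(x)g)}{f_0(x)}\,dx>0.$$

Let $f_\omega$ be the density proportional to $f_0+\omega^{-1}\chi(x)g(\omega x)$. Its normalizing constant tends to one. Before normalization, on the support of $\chi$,
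$$\nabla f_\omega=\nabla f_0+\chi\,(\nabla g)(\omega x)+O(\omega^{-1}),\qquad \Delta f_\omega=\omega\chi\,(\Delta g)(\omega x)+O(1).$$
Averaging over periods in (6.2) gives $\beta-\beta_0=\omega A/6+o(\omega)$. This is positive for large $\omega$, which proves Theorem 4.

6.3 *Power means for restricted families.* Put $T=\int\Delta f\,|\nabla f|^2/f$ and $c=(p-1)/2$. For the power mean of order $p$,
$$144\beta=R(\Delta f)+2cT+c^2J.\tag{6.3}$$
The best order is thus $p^*=1-2T/J$.

PROPOSITION 1. (i) *If $f$ is log-concave and satisfies* (D1), *then $1/3\le p^*\le3$.*

(ii) *Let $f(x)=\prod_{i=1}^d\phi(x_i)$, where $\phi$ is a fixed univariate density satisfying* (D1). *Then $p^*\to3$ as $d\to\infty$. The power mean of order $3$ has efficiency at least $(kd)^{d/4}$, where $k>0$ depends only on $\phi$.*

PROOF. (i) Put $S=\int\nabla f^T(\nabla^2f)\nabla f/f$. By log-concavity, the matrix $P=\nabla f\nabla f^T/f-\nabla^2f$ is nonnegative definite almost everywhere on $\{f>0\}$. Hence
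$$0\le\nabla f^TP\nabla f\le|\nabla f|^2\operatorname{tr}P.$$
Dividing by $f$ and integrating gives $0\le J-S\le J-T$. Lemma 1 says that $T+2S=J$. Therefore $-J\le T\le J/3$.

(ii) Let $X$ have density $\phi^2/R(\phi)$. Put $Y_1=\phi''(X)/\phi(X)$ and $Y_2=\{\phi'(X)/\phi(X)\}^2$. Both have finite variance, and $EY_2=-EY_1=\eta$, where $\eta=R(\phi')/R(\phi)>0$. Independence of the coordinates gives
$$144\beta=R(\phi)^d\{d^2\eta^2(c-1)^2+d\operatorname{Var}(Y_1+cY_2)\}.$$
The minimizing $c$ tends to one. At $c=1$ we have $\beta/\beta_0\le\operatorname{Var}(Y_1+Y_2)/(d\eta^2)$, which gives the efficiency bound. ∎

In part (ii), each efficiency is a limit as $n\to\infty$ with $d$ fixed.

## 7. Examples.

For the density proportional to $(1-x^2)_+^a$ with $a>3/2$, beta integrals give
$$J/R(f'')=a^2/(a-1)^2.$$
Thus $\rho(f)\to\infty$ as $a\downarrow3/2$, so the loss from using the average is unbounded. The ratio $J/R(f'')$ is $1$ for the Gaussian density and $3/5$ for the logistic. Table 1 gives the resulting efficiencies, with the kernel estimator of Epanechnikov (1969) for comparison.

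TABLE 1
*Asymptotic efficiency relative to the univariate ASH*

| Density | Median | Epanechnikov kernel | Power mean, $p=1/3$ | Best mean $\Phi^*$ |
|---|---|---|---|---|
| Logistic | 0.943 | 1.014 | 1.017 | 1.030 |
| Gaussian | 0.943 | 1.014 | 1.030 | 1.042 |
| $a=3$ | 0.943 | 1.014 | 1.075 | 1.087 |
| $a=2$ | 0.943 | 1.014 | 1.158 | 1.172 |

For the spherical Gaussian density in $\mathbb R^d$, we have $R(\Delta f)=J$ and $T/J=(2-d)/(d+2)$. By (6.3),
$$p^*=\frac{3d-2}{d+2},\qquad e=\Big\{\frac{(d+2)^2}{8d}\Big\}^{d/4}.$$
The average is the best power mean when $d=2$. The efficiency is $1.125$ when $d=4$ and about $4.35$ when $d=10$.

## 8. Discussion and conclusions.

To first order, a regular mean of shifted histograms is a kernel estimator with an extra bias term that is quadratic in the gradient. In one dimension the kernel and the extra term can be optimized separately, and neither optimum involves the density. In several dimensions a perturbation can vary across the gradient as well as along it, and this rules out a uniform improvement.

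The gains for familiar univariate densities are modest, although those of the last two columns of Table 1 exceed the gain from the best nonnegative kernel. They require no further smoothing parameter. The new estimates are nonnegative but need not integrate to one; see Glad, Hjort and Ushakov (2003) for corrections of such estimates. Dividing by the total mass changes the leading bias, and our theorems do not cover that modification.

We have not treated means that change with $n$ or fail (M2). Nor does Theorem 4 allow each estimator to tune its own ratios of bin widths across coordinates. Whether a uniform multivariate improvement exists in these larger classes remains open.

## APPENDIX

The finiteness statement in the first lemma is known; see Lions and Villani (1995).

LEMMA 1. *If $f\ge0$ and $f\in H^2(\mathbb R^d)$, then $J<\infty$. With $T$ and $S$ as in Section 6.3, we have $T+2S=J$. In particular, $\int f''f'^2/f=J/3$ when $d=1$.*

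PROOF. First let $d=1$. The function $f'$ is bounded, is square integrable, and tends to zero at infinity. Integrating the derivative of $f'^3/(f+\varepsilon)$ gives
$$J_\varepsilon:=\int\frac{f'^4}{(f+\varepsilon)^2}=3\int\frac{f''f'^2}{f+\varepsilon}\le3R(f'')^{1/2}J_\varepsilon^{1/2}.$$
Monotone convergence gives $J\le9R(f'')$. Applying this on almost every line parallel to each axis proves that $J<\infty$ in every dimension.

The vector field $|\nabla f|^2\nabla f/(f+\varepsilon)$ and its first derivatives are now integrable, by the Cauchy–Schwarz inequality. Its divergence is
$$\frac{|\nabla f|^2\Delta f+2\nabla f^T(\nabla^2f)\nabla f}{f+\varepsilon}-\frac{|\nabla f|^4}{(f+\varepsilon)^2},$$
and this integrates to zero. Let $\varepsilon\to0$ by dominated convergence. When $d=1$, we have $S=T$. ∎

The next lemma is a form of the familiar derivative of a quantile; compare Gouriéroux, Laurent and Scaillet (2000).

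LEMMA 2. *Let $\xi\ne0$ and $\varepsilon_n\downarrow0$. Suppose that measurable functions $g_n$ converge uniformly on $I$ to a continuous function $g$. Then*
$$\varepsilon_n^{-1}\int\{Q_{\xi\cdot U+\varepsilon_ng_n(U)}-Q_{\xi\cdot U}\}\,dW\to\int g\,d\nu_\xi .$$

PROOF. Fix $s\in(0,1)$. Put $t=Q_{\xi\cdot U}(s)$, and let $\Gamma$ be the slice of $I$ on which $\xi\cdot u=t$. Its hyperplane meets the interior of $I$.

Use coordinates along $\Gamma$ together with the coordinate $r=(\xi\cdot u-t)/\varepsilon_n$. For each real $z$, dominated convergence gives
$$\varepsilon_n^{-1}\big[P\{\xi\cdot U+\varepsilon_ng_n(U)\le t+\varepsilon_nz\}-s\big]\to|\xi|^{-1}\int_\Gamma(z-g).$$
When $d=1$, the last integral means evaluation at a point.

The limit is positive when $z$ exceeds the mean of $g$ over $\Gamma$, and negative when $z$ is below it. The difference quotient of the quantiles at $s$ therefore converges to that mean. It is bounded by $\|g_n\|$, so we may integrate against $W$. ∎

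LEMMA 3. *In the notation of Section 3,*
$$ES_n^2\le C\bar f_h(x),\qquad ES_n^4\le C\{\bar f_h(x)^2+\bar f_h(x)/(nh^d)\}.$$

PROOF. Let $N$ be the number of observations in $x+2hI$. It is binomial with mean $\mu=2^dnh^d\bar f_h(x)$.

Kiefer (1961) showed that the empirical distribution function of $N$ independent observations from any law on $\mathbb R^d$ satisfies
$$P(\sqrt N\|F_N-F\|>t)\le Ce^{-ct^2},$$
with constants depending only on $d$. The count in a cube is a signed sum of $2^d$ values of $NF_N$. Conditionally on $N$, the largest deviation of the counts in our cubes from their conditional means therefore has $r$th moment at most $CN^{r/2}$, for $r=2,4$.

Each conditional mean differs from the unconditional mean by at most $|N-\mu|$. The binomial moments then bound the second and fourth moments of $(nh^d)^{1/2}S_n$ by $C\mu$ and $C(\mu^2+\mu)$, respectively. ∎
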